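\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lm}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cW}{\mathcal W}
\newcommand{\cH}{\mathcal H}
\newcommand{\tG}{\widetilde G_0}

\title{\textbf{A Direct Construction of Controls for Forward Stochastic
Reaction--Convection--Diffusion Systems in Cascade}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Elgrou, Gregorio and Rhandi proved null and approximate controllability for two
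coupled forward stochastic parabolic equations with random coefficients, using
one localized drift control and two diffusion controls acting on the whole
domain. They assume that the first unknown enters the second equation only
through a bounded zero-order coefficient, which has a fixed sign and stays away
from zero on an open part of the control region. We give a shorter proof of both
results, with the same weighted source terms and the same control cost. The only
Carleman estimate we use is the classical one for a single deterministic
equation with right-hand side in $L^2$. The main idea is to insert the coupling
coefficient into the quadratic form that defines a scalar null control. That
control is then the coefficient times a regular function, and this function can
be added to the first unknown. A Neumann series handles the lower-order terms,
and conditional expectation makes the controls adapted.
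\end{abstract}

\section{Introduction and Main Results}

A basic question in control theory is whether a force applied to one equation of
a coupled system can steer all of its components. For deterministic parabolic
systems in cascade form, a positive answer was given by Gonz\'alez-Burgos and de
Teresa \cite{GT}. For one forward stochastic parabolic equation, with a second
control in the diffusion, null controllability is due to Tang and Zhang
\cite{TZ}, and bounded convection coefficients were treated in \cite{BBEM}.
Elgrou, Gregorio and Rhandi \cite{EGR} extended these results to a cascade of
two stochastic equations. The purpose of this paper is to prove their theorems
in a simpler way.

Let $G\subset\R^N$ be a bounded domain with $C^4$ boundary, $G_0\subset G$ a
nonempty open set, and $T>0$. Write $Q=(0,T)\times G$, $Q_0=(0,T)\times G_0$ and
$\Sigma=(0,T)\times\partial G$. Let $W$ be a real Brownian motion on a complete
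probability space $(\Omega,\cF,\mathbb P)$, with augmented natural filtration
$\{\cF_t\}$. A subscript $\cF$ on a space of processes indicates adaptedness,
understood as progressive measurability. We write $\|\cdot\|$ for the norm of
$L^2(\Omega\times Q)$ or, for functions that do not depend on time, of
$L^2(\Omega\times G)$.

For $k=1,2$, let $L_k=\operatorname{div}(\tau^k\nabla\,\cdot)$, where the
matrices $\tau^k$ are symmetric and satisfy
\begin{equation}\label{tau}
\tau^k_{ij}\in L^\infty_\cF\big(\Omega;C^1([0,T];W^{2,\infty}(G))\big),
\qquad \tau^k\ge\tau_0 I\quad\text{for some }\tau_0>0 .
\end{equation}
Given $a_{ij}\in L^\infty_\cF(0,T;L^\infty(G))$ and
$B_{ij}\in L^\infty_\cF(0,T;L^\infty(G;\R^N))$, set
\[
\cA\begin{pmatrix}y\\ z\end{pmatrix}=
\begin{pmatrix}
L_1y+a_{11}y+a_{12}z+B_{11}\cdot\nabla y+B_{12}\cdot\nabla z\\
L_2z+a_{21}y+a_{22}z+B_{21}\cdot\nabla y+B_{22}\cdot\nabla z
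\end{pmatrix}.
\]
The controlled system for $Y=(y,z)$ is
\begin{equation}\label{sys}
\begin{cases}
dY=\big[\cA Y+\xi+(f\chi_{G_0},0)\big]\,dt+g\,dW(t)&\text{in }Q,\\
Y=0&\text{on }\Sigma,\\
Y(0)=Y_0&\text{in }G.
\end{cases}
\end{equation}
The data are $Y_0=(y_0,z_0)\in L^2_{\cF_0}(\Omega;L^2(G))^2$ and
$\xi=(\xi_1,\xi_2)\in L^2_\cF(0,T;L^2(G))^2$. The controls are
\begin{equation}\label{controls}
f\in L^2_\cF(0,T;L^2(G_0)),\qquad g=(g_1,g_2)\in L^2_\cF(0,T;L^2(G))^2 .
\end{equation}
By the variational theory \cite{LR}, \eqref{sys} has a unique weak solution in
$L^2_\cF(0,T;H^1_0(G))^2$, and this solution has continuous paths in $L^2(G)^2$.

The \emph{cascade conditions} of \cite{EGR} are the following. For some $a_0>0$
and some nonempty open set $\tG\Subset G_0$,
\begin{gather}
a_{21}\ge a_0\quad\text{or}\quad -a_{21}\ge a_0
\qquad\text{in }(0,T)\times\tG,\quad\mathbb P\text{-a.s.},\label{H1}\\
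B_{21}=0\qquad\text{in }Q,\quad\mathbb P\text{-a.s.}\label{H2}
\end{gather}

The source terms are measured with the usual Carleman weights. Fix nonempty open
sets $G_2\Subset G_1\Subset\tG$ and a function $\psi\in C^4(\overline G)$ that
is positive in $G$, vanishes on $\partial G$, and has no critical point in
$\overline G\setminus G_2$; see \cite{FI}. For $\lambda,\mu>0$, put
\begin{equation}\label{weights}
\gamma(t)=\frac1{t(T-t)},\qquad
\sigma(x)=e^{\mu\psi(x)}-e^{2\mu\|\psi\|_\infty},\qquad
\theta=e^{\lambda\gamma\sigma}.
\end{equation}
The control cost is expressed through $M=M_0+TM_1$, where
\begin{align*}
M_0&=1+\frac1T+\|a_{11}\|_\infty^{2/3}+\|B_{11}\|_\infty^2
+\|a_{22}\|_\infty^{2/3}+\|B_{22}\|_\infty^2
+\|a_{12}\|_\infty^{1/3}+\|B_{12}\|_\infty^{1/2},\\
M_1&=1+\|a_{11}\|_\infty+\|a_{12}\|_\infty+\|a_{22}\|_\infty
+\|B_{11}\|_\infty^2+\|B_{12}\|_\infty^2+\|B_{22}\|_\infty^2 .
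\end{align*}
We fix any $\mu\ge\mu_0$, with $\mu_0$ as in Lemma~\ref{FIlemma} below. The
constants $C$, $\lambda_0$ and $\kappa$ depend only on the sets above, $\psi$,
$\mu$, the bounds in \eqref{tau}, $a_0$ and $\|a_{21}\|_\infty$. In particular,
they do not depend on $T$, on $\lambda$, or on the other lower-order
coefficients.

The first result is the null controllability theorem \cite[Theorem~1.1]{EGR}. We
make explicit the parameter $\lambda$, which in \cite{EGR} is chosen during the
proof as a large multiple of $T^2M_0$.

\begin{thm}\label{null}
Under \eqref{H1} and \eqref{H2}, there are constants $\kappa,C>0$ with the
following property. Let $\lambda\ge\kappa T^2M_0$, and let the data $Y_0,\xi$ be
such that the right-hand side of \eqref{cost} is finite. Then there are controls
\eqref{controls} for which the solution of \eqref{sys} satisfies $y(T)=z(T)=0$
in $G$, $\mathbb P$-a.s., and
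\begin{equation}\label{cost}
\|f\chi_{G_0}\|+\|g_1\|+\|g_2\|\le e^{CM}\Big(\|y_0\|+\|z_0\|
+\|\theta^{-1}\gamma^{-3}\xi_1\|+\|\theta^{-1}\gamma^{-3/2}\xi_2\|\Big).
\end{equation}
\end{thm}

The second is the approximate controllability theorem \cite[Theorem~1.2]{EGR},
in which the sources carry no weight.

\begin{thm}\label{approx}
Under \eqref{H1} and \eqref{H2}, for all data $Y_0,\xi$, every target
$Y_T\in L^2_{\cF_T}(\Omega;L^2(G))^2$ and every $\varepsilon>0$, there are
controls \eqref{controls} for which the solution of \eqref{sys} satisfies
$\E\int_G|Y(T)-Y_T|^2\,dx\le\varepsilon$.
\end{thm}

The proof in \cite{EGR} works with the adjoint backward stochastic system. It
starts from the stochastic Carleman estimate with right-hand side in $H^{-1}$ of
\cite{BBEM}. Two local energy estimates then remove the observation of the
second component and of a gradient, and the resulting Carleman estimate for the
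system gives observability. The deterministic proof in \cite{GT} follows the
same pattern, starting from the $H^{-1}$ estimate of Imanuvilov and Yamamoto
\cite{IY}.

We construct the controls instead. Suppose that the second equation can be
controlled by a force of the form $a_{21}v$, with $v$ regular and supported in
$\tG$. Adding $v$ to $y$ produces exactly this force, and the error created in
the first equation is supported in $\tG$, so it can be put into $f$. One cannot
find $v$ by dividing a given control by $a_{21}$, because $a_{21}$ is merely
bounded. The key observation is that no division is needed. By \eqref{H1},
$a_{21}$ can serve as a weight in the quadratic form that defines the control,
and the control then comes out in the form $a_{21}v$
(Proposition~\ref{scalar}). The proof therefore needs no backward stochastic
equation, no $H^{-1}$ Carleman estimate, no Carleman estimate for a system, and
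neither of the two local energy estimates.

\begin{rmk}
Several ingredients are borrowed. The variational construction of weighted
controls is that of Fursikov and Imanuvilov \cite{FI}. Introducing a control in
the second equation and then eliminating it is the fictitious control method;
see \cite{GP,DL}. Le Balc'h \cite{LB} and Le Balc'h and Takahashi \cite{LBT}
choose a functional so that the control has a prescribed algebraic form, in
their case an odd power of a regular function. Our use of $a_{21}$ as a weight
is in the same spirit; we do not know of an earlier occurrence.

The passage from pathwise to adapted controls by conditional expectation is due
to L\"u and Wang \cite{LW}. Their theorem concerns bounded perturbations of a
fixed deterministic generator, a class that does not contain $\cA$, so we prove
a variational version (Lemma~\ref{lift}). Combining that version with \cite{GT}
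would give another route to null controllability, but one that retains the
$H^{-1}$ estimate and the local energy estimates. We also dispense with the
measurable selection step of \cite{LW}, by working in $L^2(\Omega)$ from the
start.
\end{rmk}

Section~\ref{sec2} constructs the scalar controls. Section~\ref{sec3} assembles
them into a pathwise control for the system and shows how to make it adapted.
Both theorems are proved in Section~\ref{sec4}.

\section{Carleman Estimate and Scalar Controls}\label{sec2}

From now on, random functions are $\cF_T$-measurable in $\omega$, but they are
\emph{not} assumed to be adapted unless we say so. All equations carry the
homogeneous Dirichlet condition. We write $(\cdot,\cdot)$ for the inner product
of $L^2(\Omega\times Q)$, and
\begin{align*}
\cW&=L^2\big(\Omega;L^2(0,T;H^1_0(G))\cap H^1(0,T;H^{-1}(G))\big),\\
\cD&=L^2\big(\Omega;L^2(0,T;H^2(G)\cap H^1_0(G))\cap H^1(0,T;L^2(G))\big).
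\end{align*}
In this section $L=\operatorname{div}(\tau\nabla\,\cdot)$ stands for either
$L_1$ or $L_2$, and $P=\partial_t-L$, $P^*=-\partial_t-L$.

\subsection{Preliminary Tools}

We use two standard facts about parabolic equations. First, for square
integrable $U_0$ and $\Phi$, the problem
\begin{equation}\label{random}
U_t=\cA U+\Phi,\qquad U(0)=U_0,
\end{equation}
has a unique solution in $\cW^2$, and the same holds for $Pu=F$ in $\cW$. This
is Lions' theorem \cite[Chapter~III]{Lions} in the triple
$L^2(\Omega;H^1_0)\subset L^2(\Omega;L^2)\subset L^2(\Omega;H^{-1})$. The energy
inequality
\[
\tfrac d{dt}\|U(t)\|^2+\tau_0\|\nabla U(t)\|^2\le CM_1\|U(t)\|^2+\|\Phi(t)\|^2
\]
and the bound $\|\cA(t)\|_{H^1_0\to H^{-1}}\le CM_1\le CM^2$ give
\begin{equation}\label{energy}
\sup_{t\in[0,T]}\|U(t)\|+\|U\|_{\cW^2}\le e^{CM}\big(\|U_0\|+\|\Phi\|\big).
\end{equation}
Second, for $F\in L^2(\Omega\times Q)$, the solution of $P^*\phi=F$,
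$\phi(T)=0$, belongs to $\cD$, and
\begin{equation}\label{reg}
\|\phi\|_\cD\le Ce^{CT}\|P^*\phi\| .
\end{equation}
This is the usual parabolic regularity, applied for each $\omega$: one tests
with $\phi_t$ and uses Gronwall's inequality and elliptic regularity.

Set $s=\lambda\gamma$ and $s_0=\min s=4\lambda/T^2$. When $\lambda\ge T+T^2$, we
have $s\ge1$ and $|s'|\le s^2$. Since $-C\le\sigma\le-1/C$, each of the finitely
many weights $w=\theta^js^r$ used below satisfies
\begin{equation}\label{w}
|\nabla w|\le Csw,\qquad |w_t|+|\nabla^2w|\le Cs^2w,\qquad
\text{and}\quad w\le C\ \text{ if }j>0 .
\end{equation}
Let $X_r$ be the space of functions with finite norm
$\|F\|_r=\|\theta^{-1}s^{-r}F\|$. Then $X_r\subset L^2(\Omega\times Q)$ and
\begin{equation}\label{gain}
\|F\|_{r+p}\le s_0^{-p}\|F\|_r\qquad(p\ge0).
\end{equation}

The next lemma is the classical estimate of Fursikov and Imanuvilov
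\cite[Chapter~I]{FI}. The dependence of the threshold on $T$ is also standard.
For these weights and coefficients it is recorded in \cite[Lemma~2.3 of the
arXiv version]{BBEM}, of which we need only the deterministic case.

\begin{lm}\label{FIlemma}
There is $\mu_0\ge1$ such that, for each $\mu\ge\mu_0$, there are
$C,\lambda_0\ge1$ for which
\[
\iint_Q\theta^2\big(s^3\phi^2+s|\nabla\phi|^2\big)\,dx\,dt\le
C\iint_Q\theta^2\big(|P^*\phi|^2+\chi_{G_1}s^3\phi^2\big)\,dx\,dt
\]
holds for all $\lambda\ge\lambda_0(T+T^2)$ and all
$\phi\in L^2(0,T;H^2(G)\cap H^1_0(G))\cap H^1(0,T;L^2(G))$. The constants depend
on $L$ only through the bounds in \eqref{tau}, so they are uniform in $\omega$.
\end{lm}

After increasing $\lambda_0$, it follows that for $r\in\{3/2,3\}$ and
$m=\theta s^r$,
\begin{equation}\label{carl}
\|m\phi\|+\|ms^{-1}\nabla\phi\|\le
C\big(\|ms^{-3/2}P^*\phi\|+\|\chi_{G_1}m\phi\|\big),\qquad\phi\in\cD .
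\end{equation}
For $r=3/2$, take expectations in the lemma. For $r=3$, apply the case $r=3/2$
to $h_n\phi$, where $h_n=\min(s,n)^{3/2}$. Since $|h_n'|\le\frac32sh_n$, the
extra term $\|\theta h_n'\phi\|$ is at most
$\frac32s_0^{-1/2}\|\theta s^{3/2}h_n\phi\|$ and is absorbed by the left-hand
side. Then let $n\to\infty$.

\subsection{Main Scalar Result}

\begin{prop}\label{scalar}
Assume \eqref{H1}. Let $r\in\{3/2,3\}$ and $\lambda\ge\lambda_0(T+T^2)$. There
is a linear map $F\mapsto(u,v)$ from $X_r$ to $\cW\times\cD$ such that $v$ is
supported in $[0,T]\times\tG$,
\begin{equation}\label{scalareq}
Pu=F+a_{21}v,\qquad u(0)=u(T)=0,\qquad v(0)=v(T)=0,
\end{equation}
and
\begin{equation}\label{scalarest}
\|u\|_{r-3/2}+\|\nabla u\|_{r-1/2}\le C\|F\|_r,\qquad
\|v\|_\cD\le Ce^{CT}\|F\|_r .
\end{equation}
\end{prop}

\begin{proof}
\textbf{Step 1. The quadratic form.}
Choose $\rho\in C_c^\infty(\tG)$ with the sign of $a_{21}$, and with $|\rho|=1$
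on $G_1$. Then $\rho a_{21}\ge a_0\chi_{G_1}$. Let $m=\theta s^r$, and for
$\phi,\eta\in\cD$ define
\[
b(\phi,\eta)=(m^2s^{-3}P^*\phi,P^*\eta)+(\rho a_{21}m^2\phi,\eta).
\]
By \eqref{carl},
\begin{equation}\label{coer}
\|m\phi\|+\|ms^{-1}\nabla\phi\|+\|ms^{-3/2}P^*\phi\|\le C\,b(\phi,\phi)^{1/2}.
\end{equation}
Thus $b$ is an inner product on $\cD$. Let $\cH$ be the completion. For
$\phi\in\cD$, set
\[
u_\phi=m^2s^{-3}P^*\phi,\qquad v_\phi=-\rho m^2\phi,
\]
so that
\begin{equation}\label{form}
b(\phi,\eta)=(u_\phi,P^*\eta)-(a_{21}v_\phi,\eta),\qquad\eta\in\cD .
\end{equation}
Note that $v_\phi$ does not contain the rough factor $a_{21}$. It belongs to
$\cD$, vanishes at $t=0$ and $t=T$, and by \eqref{w} it satisfies
\[
|P^*v_\phi|\le Cm^2\big(|P^*\phi|+s|\nabla\phi|+s^2|\phi|\big).
\]
Since $ms^2\le C$, the estimates \eqref{coer} and \eqref{reg} give
\begin{equation}\label{uv}
\|u_\phi\|_{r-3/2}+\|v_\phi\|_r\le C\|\phi\|_\cH,\qquad
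\|v_\phi\|_\cD\le Ce^{CT}\|\phi\|_\cH .
\end{equation}
The maps $\phi\mapsto u_\phi$ and $\phi\mapsto v_\phi$ therefore extend
continuously to $\cH$. The extensions satisfy \eqref{form} and \eqref{uv}, and
$v_\phi$ still vanishes at $t=0$, at $t=T$, and for
$x\notin\operatorname{supp}\rho$.

\medskip\noindent\textbf{Step 2. The control.}
By \eqref{coer}, $|(F,\eta)|\le\|F\|_r\|m\eta\|\le C\|F\|_r\|\eta\|_\cH$. The
Riesz theorem gives $\phi\in\cH$, depending linearly on $F$, with
$\|\phi\|_\cH\le C\|F\|_r$ and $b(\phi,\eta)=(F,\eta)$ for all $\eta\in\cD$. Put
$u=u_\phi$ and $v=v_\phi$. Then \eqref{form} reads
\[
(u,P^*\eta)=(F+a_{21}v,\eta),\qquad\eta\in\cD .
\]
Let $\tilde u\in\cW$ solve $P\tilde u=F+a_{21}v$, $\tilde u(0)=0$. Integrating
by parts, we find
\[
(u-\tilde u,P^*\eta)=\E\int_G\tilde u(T)\,\eta(T)\,dx,\qquad\eta\in\cD .
\]
Choosing $\eta$ with $P^*\eta=u-\tilde u$ and $\eta(T)=0$ gives $u=\tilde u$.
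The values $\eta(T)$ are dense in $L^2(\Omega\times G)$, so the same identity
now gives $u(T)=0$. This proves \eqref{scalareq}. By \eqref{uv}, only the bound
on $\nabla u$ remains.

\medskip\noindent\textbf{Step 3. The gradient.}
Let $q=\theta^{-1}s^{1/2-r}$. By \eqref{uv} and \eqref{gain},
\[
\|squ\|+\|s^{-1}qPu\|=\|u\|_{r-3/2}+\|F+a_{21}v\|_{r+1/2}\le C\|F\|_r .
\]
For $0<t_1<t_2<T$, testing the equation with $q^2u$ gives
\[
\tfrac12\|(qu)(t)\|^2\Big|_{t_1}^{t_2}
+\E\int_{t_1}^{t_2}\!\!\int_Gq^2\tau\nabla u\cdot\nabla u
=\E\int_{t_1}^{t_2}\!\!\int_G
\big(q^2uPu+qq_tu^2-2qu\,\tau\nabla u\cdot\nabla q\big).
\]
By \eqref{w}, the last integrand is at most
$\frac{\tau_0}2q^2|\nabla u|^2+C(squ)^2+(s^{-1}qPu)^2$. Hence
\[
\tau_0\,\E\int_{t_1}^{t_2}\!\!\int_Gq^2|\nabla u|^2\le\|(qu)(t_1)\|^2+C\|F\|_r^2 .
\]
Since $\|squ\|<\infty$ and $s^2$ is not integrable near $0$, we have
$\|(qu)(t_1)\|\to0$ along some sequence $t_1\to0$. Letting also $t_2\to T$, we
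obtain $\|\nabla u\|_{r-1/2}=\|q\nabla u\|\le C\|F\|_r$.
\end{proof}

\section{Pathwise and Adapted Controls}\label{sec3}

We first control the system without noise, allowing the control to anticipate.
Let $X=X_3\times X_{3/2}$, with norm $\|F\|_X=\|F_1\|_3+\|F_2\|_{3/2}$.

\begin{prop}\label{cascade}
Assume \eqref{H1} and \eqref{H2}. There is $\kappa\ge\lambda_0$ such that the
following holds for $\lambda=\kappa T^2M_0$. For every $\xi\in X$ there are
$U\in\cW^2$ and $\tilde f\in L^2(\Omega\times Q)$, vanishing outside $Q_0$, with
\[
U_t=\cA U+\xi+(\tilde f,0),\qquad U(0)=U(T)=0,\qquad
\|\tilde f\|\le e^{CM}\|\xi\|_X .
\]
\end{prop}

\begin{proof}
Let $\kappa\ge\lambda_0$, so that $\lambda\ge\lambda_0(T+T^2)$. Given
$F=(F_1,F_2)\in X$, apply Proposition~\ref{scalar} twice, first with $L_1$ and
$r=3$, then with $L_2$ and $r=3/2$. This gives $(u,v_1)$ and $(z,v_2)$, linear
in $F$, with
\begin{equation}\label{two}
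u_t-L_1u=F_1+a_{21}v_1,\qquad z_t-L_2z=(F_2+a_{21}u)+a_{21}v_2 .
\end{equation}
The second application is allowed because the first gives $u\in X_{3/2}$. By
\eqref{scalarest},
\[
\|u\|_{3/2}+\|\nabla u\|_{5/2}+\|z\|_0+\|\nabla z\|_1\le C\|F\|_X,\qquad
\|v_1\|_\cD+\|v_2\|_\cD\le Ce^{CT}\|F\|_X .
\]
Collect the lower-order terms in the linear operator
\[
KF=\big(a_{11}u+B_{11}\cdot\nabla u+a_{12}z+B_{12}\cdot\nabla z,\ \
a_{22}z+B_{22}\cdot\nabla z\big).
\]
By \eqref{gain},
\[
\|KF\|_X\le C\bigg(\frac{\|a_{11}\|_\infty}{s_0^{3/2}}
+\frac{\|B_{11}\|_\infty}{s_0^{1/2}}+\frac{\|a_{12}\|_\infty}{s_0^{3}}
+\frac{\|B_{12}\|_\infty}{s_0^{2}}+\frac{\|a_{22}\|_\infty}{s_0^{3/2}}
+\frac{\|B_{22}\|_\infty}{s_0^{1/2}}\bigg)\|F\|_X ,
\]
with $C$ independent of $\kappa$. Since $s_0=4\kappa M_0$, the definition of
$M_0$ shows that each fraction is at most $\kappa^{-1/2}$. Fix $\kappa$ so large
that $K$ has norm at most $1/2$ on $X$. Then $F=\sum_{n\ge0}K^n\xi$ satisfies
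$F=\xi+KF$ and $\|F\|_X\le2\|\xi\|_X$. For this $F$, set
\[
y=u+v_2,\qquad
\tilde f=a_{21}v_1+(\partial_t-L_1-a_{11}-B_{11}\cdot\nabla)v_2 .
\]
Substituting $F=\xi+KF$ in \eqref{two}, we get
\begin{align*}
y_t-L_1y&=\xi_1+a_{11}y+B_{11}\cdot\nabla y+a_{12}z+B_{12}\cdot\nabla z+\tilde f,\\
z_t-L_2z&=\xi_2+a_{21}y+a_{22}z+B_{22}\cdot\nabla z .
\end{align*}
By \eqref{H2}, this is the required equation for $U=(y,z)$. The functions
$u,v_2,z$ vanish at $t=0$ and $t=T$, and $\tilde f$ is supported in
$[0,T]\times\tG$. Finally,
$\|\tilde f\|\le CM^2(\|v_1\|_\cD+\|v_2\|_\cD)\le e^{CM}\|\xi\|_X$.
\end{proof}

For a square integrable process $Z$ with values in a separable Hilbert space,
let $\overline Z$ be a progressively measurable version of
$\E[Z(t)\mid\cF_t]$. The map $Z\mapsto\overline Z$ is the orthogonal projection
onto the adapted processes. The following lemma adapts the lifting of \cite{LW}
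to weak solutions.

\begin{lm}\label{lift}
Let $U\in\cW^2$ solve \eqref{random}, where $U_0$ is $\cF_0$-measurable. There
is $g\in L^2_\cF(0,T;L^2(G))^2$, with
$\|g\|\le e^{CM}(\|U_0\|+\|\Phi\|)$, such that the solution of
\begin{equation}\label{lifted}
dY=(\cA Y+\overline\Phi)\,dt+g\,dW(t),\qquad Y(0)=U_0,
\end{equation}
satisfies $Y(T)=U(T)$, $\mathbb P$-a.s.
\end{lm}

\begin{proof}
Let $(e_j)$ be an orthonormal basis of $L^2(G)^2$ consisting of eigenfunctions
of the Dirichlet operator $-\Delta$, with eigenvalues $\nu_j>0$. Put
$u_j(t)=\int_GU(t)\cdot e_j\,dx$. By the tower property,
$\E[u_j(t)\mid\cF_t]-\int_0^t\overline{u_j'}\,dt'$ is a square integrable
martingale. The martingale representation theorem gives an adapted, square
integrable real process $\beta_j$ with
\begin{equation}\label{coord}
\E[u_j(t)\mid\cF_t]=u_j(0)+\int_0^t\overline{u_j'}\,dt'+\int_0^t\beta_j\,dW .
\end{equation}
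It\^o's formula for the square of this process yields
\[
\E\int_0^T\beta_j^2\,dt
=\E u_j(T)^2-\E u_j(0)^2-2\,\E\int_0^T\overline{u_j}\;\overline{u_j'}\,dt
\le\E u_j(T)^2+\E\int_0^T\big(\nu_ju_j^2+\nu_j^{-1}|u_j'|^2\big)\,dt .
\]
Summing over $j$ shows that $g=\sum_j\beta_je_j$ converges, with
$\|g\|^2\le\|U(T)\|^2+C\|U\|_{\cW^2}^2$. The bound on $g$ follows from
\eqref{energy}.

The coefficients of $\cA(t)$ are bounded and $\cF_t$-measurable, so
$\overline{U_t}=\cA\overline U+\overline\Phi$. Also
$\overline U\in L^2_\cF(0,T;H^1_0(G))^2$. The identities \eqref{coord} therefore
say that $\E[U(t)\mid\cF_t]$ is a version of the weak solution of
\eqref{lifted}. At $t=T$ it equals $U(T)$.
\end{proof}

\section{Proofs of the Main Controllability Results}\label{sec4}

Throughout this section, $\kappa$ is the constant of Proposition~\ref{cascade}.

\begin{proof}[Proof of Theorem~\ref{null}]
The right-hand side of \eqref{cost} is nondecreasing in $\lambda$, so we may
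take $\lambda=\kappa T^2M_0$. Let $U^0$ solve \eqref{random} with $U_0=Y_0$ and
$\Phi=0$. Let $\zeta(t)$ equal $1$ on $[0,T/4]$ and $0$ on $[3T/4,T]$, and be
affine in between. On $[T/4,3T/4]$ we have $1\le s\le CM$, and hence
$\theta^{-1}\le e^{CM}$. Using \eqref{energy}, $T\le M$ and
$\lambda^{-1}\le T^{-1}\le M$, we obtain
\[
\|\xi-\zeta'U^0\|_X\le e^{CM}\Big(\|Y_0\|+\|\theta^{-1}\gamma^{-3}\xi_1\|
+\|\theta^{-1}\gamma^{-3/2}\xi_2\|\Big).
\]
Let $(U^1,\tilde f)$ be given by Proposition~\ref{cascade} for the source
$\xi-\zeta'U^0$. Then $U=\zeta U^0+U^1$ satisfies
\[
U_t=\cA U+\xi+(\tilde f,0),\qquad U(0)=Y_0,\qquad U(T)=0 .
\]
Apply Lemma~\ref{lift} with $\Phi=\xi+(\tilde f,0)$, and let $f$ be the
projection of $\tilde f$ onto the adapted processes. It vanishes outside $Q_0$.
Since $\xi$ is adapted, $\overline\Phi=\xi+(f\chi_{G_0},0)$, so \eqref{lifted}
is exactly \eqref{sys}, and $Y(T)=0$. Finally, $\|f\|\le\|\tilde f\|$ and
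$\|\xi\|\le C\|\xi\|_X$, so the bounds in Proposition~\ref{cascade} and
Lemma~\ref{lift} give \eqref{cost}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{approx}]
Take $\lambda=\kappa T^2M_0$, and let $U^0$ solve \eqref{random} with $U_0=Y_0$
and $\Phi=\xi$. Choose $w\in L^2_{\cF_T}(\Omega;H^2(G)\cap H^1_0(G))^2$ with
$\|U^0(T)+w-Y_T\|<\sqrt\varepsilon$. Set
\[
R=(\partial_t-\cA)(tw/T)\in L^2(\Omega\times Q)^2,\qquad
R_\delta=\chi_{(\delta,T-\delta)}(t)\,R .
\]
Let $V^\delta$ solve \eqref{random} with $U_0=0$ and $\Phi=R_\delta$. By
\eqref{energy}, $V^\delta(T)\to w$ as $\delta\to0$. Fix $\delta>0$ with
$\|U^0(T)+V^\delta(T)-Y_T\|<\sqrt\varepsilon$.

The weights are bounded on the support of $R_\delta$, so $R_\delta\in X$. Let
$(U^1,\tilde f)$ be given by Proposition~\ref{cascade} for the source
$-R_\delta$. Then $U=U^0+V^\delta+U^1$ satisfies
\[
U_t=\cA U+\xi+(\tilde f,0),\qquad U(0)=Y_0,\qquad U(T)=U^0(T)+V^\delta(T).
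\]
As in the previous proof, Lemma~\ref{lift} provides adapted controls $(f,g)$ for
which the solution of \eqref{sys} has the same terminal value as $U$.
\end{proof}

\end{document}
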